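# Smooth Lyapunov Functions for Finite-Dimensional Pseudomonotone Vector Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be non-empty, closed and convex, let $F:K\times K\to\mathbb R^m$, and let $P(x)\ne\mathbb R^m$ be closed convex cones with non-empty interior. We study the points $\bar x\in K$ with $F(\bar x,y)\notin-\operatorname{int}P(\bar x)$ for all $y\in K$, under the hypotheses of Flores-Bazán and Flores-Bazán (2003). These are essentially weak pseudomonotonicity, cone convexity and lower semicontinuity of $F(x,\cdot)$, and closedness along segments. No coercivity is assumed. We adjoin to the solution set, as points at infinity, the directions of their recession cone $R_1$. The resulting set is shown to be the non-empty zero set of a $C^\infty$ function with no other critical point. The sublevel sets at positive levels are balls, and the function tends to zero along the trajectories of a smooth field of directions that are improving for $F$. Hence the completed solution set is cellular, and it is contractible for semialgebraic data. For compact $K$, an explicit gap function decays at least like $e^{-t}$ along a best-response dynamics. We also construct a smooth three-criteria problem that satisfies the hypotheses but has no pseudomonotone scalarization preserving its improving directions.

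**Key words:** Vector equilibrium problem, Vector variational inequality, Pseudomonotonicity, Moving cone, Recession cone, Lyapunov function, Cellular set, Scalarization

## 1. Introduction

Let $K\subset\mathbb R^n$ be a non-empty closed convex set and $F:K\times K\to\mathbb R^m$. To each $x\in K$ is attached a closed convex cone $P(x)\subset\mathbb R^m$ with non-empty interior. We consider the problem

$$\text{find }\bar x\in K\text{ such that }F(\bar x,y)\notin-\operatorname{int}P(\bar x)\quad\forall\,y\in K,\tag{1.1}$$

whose solution set is denoted by $E_W$, under the weak pseudomonotonicity condition

$$F(x,y)\notin-\operatorname{int}P(x)\ \Longrightarrow\ F(y,x)\notin\operatorname{int}P(y).\tag{1.2}$$

For $m=1$, under the usual convexity and continuity assumptions, the theory rests on one fact: every solution $\bar x$ satisfies $F(x,\bar x)\le0$ at every $x$. It makes $E_W$ convex, and it makes the distance to a solution a measure of progress. It also underlies the characterizations of non-emptiness and compactness in Crouzeix (1997) and Flores-Bazán (2000).

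For $m>1$ this fact is lost. Flores-Bazán and Flores-Bazán (2003), referred to below as FF, obtained existence theorems by means of the cone

$$R_1=\bigcap_{y\in K}\Big\{v\in K^\infty:\ F(y,y+\lambda v)\notin\operatorname{int}P(y)\ \ \forall\,\lambda>0\Big\}.$$

Neither $E_W$ nor $R_1$ need be convex. The necessary and sufficient conditions of FF require extra assumptions that restore the scalar fact, such as $F(y,x)\in-P(y)$ on the right of (1.2).

The structure of $E_W$ has mostly been studied through scalarization. For vector optimization see Warburton (1983), Luc (1989), Hoa et al. (2007) and Hieu (2026). Connectedness results for vector variational inequalities are given in Lee et al. (1998), Yen and Yao (2011), Zhong et al. (2013) and Hieu (2018), and compactness criteria in Huang et al. (2014). In these results on variational inequalities, the linear scalarizations are monotone or pseudomonotone. Other reformulations, by scalar problems or gap functions, appear in Oettli (1997), Ansari et al. (2002) and Konnov (2005). Improvement processes leading to Pareto points were studied by Smale (1973), in a setting where the objectives themselves measure progress. Problem (1.1) has no objectives, and its improvement relation may have cycles.

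The purpose of this paper is to show that a global measure of progress nevertheless exists. We complete $E_W$ by the directions of $R_1$. Under the basic hypotheses of FF, Theorem 3.4 provides a smooth function that vanishes exactly on the completed set and has no other critical point. Its sublevel sets at positive levels are balls. It decreases along a smooth field of improving directions, and every trajectory of that field approaches the completed set. Thus convexity of the solution set is replaced by cellularity, and $R_1$ contains every direction in which the process can escape. Theorem 5.1 shows that these problems cannot in general be scalarized within the pseudomonotone class, even for a fixed cone.

The main idea is to measure the failure of $x$ to be a solution by the size of the largest neighbourhood of $x$ on which a single point $y$ is improving. The resulting decay estimate is modelled on the one for best-response dynamics in zero-sum games (Hofbauer and Sorin, 2006), with star-shapedness in place of a convex-concave payoff. Smoothness comes from a converse Lyapunov theorem, so the smooth function is not explicit. Reading the topology of an attractor from a Lyapunov function is a classical device (Wilson, 1967).

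Section 2 collects the preliminaries. Section 3 proves an abstract theorem on star-shaped KKM maps and applies it to (1.1). Section 4 draws consequences for $E_W$ and $R_1$. Section 5 treats variational inequalities and minimization problems, and gives two examples.

## 2. Basic Facts and Preliminaries

The asymptotic cone of a closed set $C\subset\mathbb R^n$ is
$$C^\infty=\{v:\ \exists\,t_k\downarrow0,\ \exists\,x_k\in C,\ t_kx_k\to v\}.$$
We call $C$ *star-shaped at* $y\in C$ if $[y,x]\subset C$ for all $x\in C$. In that case

$$C^\infty=\{v:\ y+\lambda v\in C\ \ \forall\,\lambda>0\}.\tag{2.1}$$

Indeed, if $t_kx_k\to v$ as above, then $y+\lambda v$ is the limit of the points $y+\lambda t_k(x_k-y)$, which lie in $C$ for large $k$.

We use the hemispherical model of the cosmic closure (Rockafellar and Wets, 1998, Chapter 3). Points of $\mathbb R^n\times\mathbb R$ are written $X=(x,\tau)$. Let $S$ be the unit sphere of this space, and put
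$$S_+=S\cap\{\tau\ge0\},\qquad e=(0,1),\qquad \tilde x=(x,1),\qquad \iota(x)=\tilde x/\|\tilde x\|.$$
Then $\iota$ is a diffeomorphism of $\mathbb R^n$ onto $S\cap\{\tau>0\}$. For closed $C$, the closure of $\iota(C)$ is
$$\operatorname{csm}C=\iota(C)\cup\{(v,0):v\in C^\infty,\ \|v\|=1\}.$$
The *completed solution set* is
$$E^*=\iota(E_W)\cup\{(v,0):v\in R_1,\ \|v\|=1\}.$$

The following hypotheses are those of FF.

**HYPOTHESIS (H0).** Each $P(x)\neq\mathbb R^m$ is a closed convex cone with non-empty interior.

**HYPOTHESIS (H1).** For all $x,y\in K$:

- $(f_0)$ $F(x,x)\in P(x)\cap(-P(x))$;
- $(f_1)$ implication (1.2) holds;
- $(f_2)$ $F(x,\cdot)$ is $P(x)$-convex and $P(x)$-lower semicontinuous;
- $(f_3)$ the set $\{\xi\in[x,y]:F(\xi,y)\notin-\operatorname{int}P(\xi)\}$ is closed.

**HYPOTHESIS (H2).** $P(x)=\mathbb R^m_+$ and $F(x,x)=0$ for all $x$. Conditions $(f_1)$ and $(f_3)$ hold, and each component $F_i(x,\cdot)$ is lower semicontinuous and semi-strictly quasiconvex.

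Here a map $H$ is $P$-convex if $\alpha H(y)+(1-\alpha)H(z)\in H(\alpha y+(1-\alpha)z)+P$ for $\alpha\in[0,1]$. It is $P$-lower semicontinuous if, for each $y$ and each neighbourhood $N$ of $H(y)$, it takes values in $N+P$ near $y$. A real function $f$ is semi-strictly quasiconvex if $f<\max\{f(y),f(z)\}$ on $]y,z[$ whenever $f(y)\ne f(z)$. A lower semicontinuous function of this kind is quasiconvex.

By the *standing hypotheses* we mean (H0) together with either (H1) or (H2). Put
$$D(x)=\{y\in K:F(x,y)\in-\operatorname{int}P(x)\},\qquad U(x)=\{y\in K:F(x,y)\in\operatorname{int}P(x)\}.$$

**LEMMA 2.1.** *Under the standing hypotheses, for all $x,y,z\in K$:*

(a) *$D(x)$ is convex, $x\notin D(x)$, and $]x,y]\subset D(x)$ whenever $y\in D(x)$;*

(b) *$z\in U(x)$ implies $x\in D(z)$, and $K\setminus U(x)$ is closed and star-shaped at $x$;*

(c) *if $y\in D(x)$ and $x\in\,]y,z[$, then $z\in U(x)$;*

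(d) *$K\setminus E_W=\bigcup_{y\in K}U(y)$.*

*Proof.* Under (H1), part (a) and the star-shapedness in (b) follow from $(f_0)$, $P(x)$-convexity, $0\notin\operatorname{int}P(x)$ and $P(x)+\operatorname{int}P(x)\subset\operatorname{int}P(x)$. Under (H2) they follow from quasiconvexity and semi-strict quasiconvexity. The implication in (b) is the contrapositive of (1.2). Closedness follows from lower semicontinuity (FF, Lemma 2.3).

For (c), write $x=\alpha y+(1-\alpha)z$ with $0<\alpha<1$. Under (H1),
$$(1-\alpha)F(x,z)\in F(x,x)-\alpha F(x,y)+P(x)\subset\operatorname{int}P(x).$$
Under (H2), $F_i(x,z)\le0$ would give $F_i(x,x)<0$, by quasiconvexity if $F_i(x,z)<0$ and by semi-strict quasiconvexity if $F_i(x,z)=0$.

In (d), the inclusion $\supset$ follows from (b). Conversely, let $y\in D(x)$. By $(f_3)$ there is $\xi\in\,]x,y[$ with $y\in D(\xi)$, and then $x\in U(\xi)$ by (c). □

We say that $y\in K$, or the direction $y-x$, is *improving at* $x\in K$ if
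$$F(x,x+t(y-x))\in-\operatorname{int}P(x)\quad\text{for all sufficiently small }t>0.$$
Let $I(x)$ be the set of such $y$. By Lemma 2.1(a), it suffices to check one $t\in\,]0,1]$. Moreover $I(x)$ is convex, contains $D(x)$ and does not contain $x$. Parts (c) and (b) give

$$y\in I(x),\quad z\in K,\quad x\in\,]y,z[\quad\Longrightarrow\quad z\in U(x)\ \text{ and }\ y\in I(z).\tag{2.2}$$

**PROPOSITION 2.2.** *Under the standing hypotheses, the sets*
$$G(y)=\operatorname{cl}\{x\in K:\ y\notin I(x)\},\qquad y\in K,\tag{2.3}$$
*have the following properties:*

(A1) *$G(y)$ is a closed subset of $K$ that contains $y$ and is star-shaped at $y$;*

(A2) *$G(y)\subset G(y_1)\cup G(y_2)$ whenever $y_1,y_2\in K$ and $y\in[y_1,y_2]$.*

*Furthermore $\bigcap_yG(y)=E_W$ and $\bigcap_yG(y)^\infty=R_1$. Hence $\bigcap_y\operatorname{csm}G(y)=E^*$.*

*Proof.* Property (A1) follows from (2.2), and (A2) from the convexity of $I(x)$.

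The set $U(y)$ is open in $K$, and $y$ is improving at each of its points. Therefore $E_W\subset G(y)\subset K\setminus U(y)$. Lemma 2.1(d) now gives $\bigcap_yG(y)=E_W$, and (2.1) gives $\bigcap_yG(y)^\infty\subset R_1$.

Conversely, let $0\ne v\in R_1$, $y\in K$, $\lambda>0$ and $x=y+\lambda v$. If $y\in I(x)$, then $x+v\in U(x)$ by (2.2), which contradicts $v\in R_1$. So $x\in G(y)$, and hence $v\in G(y)^\infty$. □

Solutions of a differential inclusion are locally absolutely continuous and satisfy it almost everywhere. If the right-hand side is upper semicontinuous with non-empty compact convex values, then local solutions exist, and locally uniform limits of solutions are solutions (Aubin and Cellina, 1984). We also need the following converse Lyapunov theorem of Teel and Praly (2000). The case of a single point is due to Clarke et al. (1998).

**THEOREM 2.3.** *Let $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$ be upper semicontinuous with non-empty compact convex values, and let $M$ be non-empty and compact. Assume that every solution of $\dot x\in\Gamma(x)$ extends to $[0,\infty[$ and that its distance to $M$ tends to zero. Assume also that $M$ is stable, that is, solutions starting sufficiently near $M$ remain in any prescribed neighbourhood of $M$. Then there is a proper $C^\infty$ function $V:\mathbb R^n\to[0,\infty[$ with $V^{-1}(0)=M$ and*
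$$\langle\nabla V(x),v\rangle\le-V(x)\qquad\forall\,x\in\mathbb R^n,\ \forall\,v\in\Gamma(x).$$

Here "proper" means that the sublevel sets are compact.

## 3. Main Descent Results

We begin with an abstract theorem. Conditions (A1) and (A2) make $G$ a KKM map, so for compact $K$ the lemma of Fan (1961) shows that its values have a common point. Star-shapedness yields much more.

**THEOREM 3.1.** *Let $K\subset\mathbb R^n$ be non-empty, closed and convex, and let $G:K\rightrightarrows K$ satisfy* (A1) *and* (A2). *Put $M_0=\bigcap_yG(y)$ and $M=\bigcap_y\operatorname{csm}G(y)$. Then $M\ne\emptyset$, and there are $C^\infty$ maps*
$$V:S\setminus\{-e\}\to[0,\infty[,\qquad \sigma:\mathbb R^n\setminus M_0\to K$$
*such that, with $\varphi=V\circ\iota$:*

(a) *$V^{-1}(0)=M$, $V$ has no critical point outside $M$, and $\{V\le c\}$ is diffeomorphic to the closed $n$-ball for every $c>0$;*

(b) *$x\notin G(\sigma(x))$ and $\langle\nabla\varphi(x),\sigma(x)-x\rangle<0$ for all $x\notin M_0$;*

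(c) *every maximal solution $x:[0,t^*[\,\to\mathbb R^n\setminus M_0$ of $\dot x=\sigma(x)-x$ with $x(0)\in K$ stays in $K$, and $\varphi(x(t))\to0$ as $t\uparrow t^*$.*

We first construct a non-smooth Lyapunov function. Let $C(y)=\mathbb R_+\operatorname{csm}G(y)$, the closed cone generated by $G(y)\times\{1\}$. By (A1) and (A2),

$$C(y)+\mathbb R_+\tilde y\subset C(y),\qquad C(y)\subset C(y_1)\cup C(y_2)\ \text{ for }y\in[y_1,y_2].\tag{3.1}$$

For $X\in\mathbb R^{n+1}$ and $y\in K$, define
$$\delta(X,y)=\inf_{\varepsilon>0}\ \sup\big\{\operatorname{dist}(X,C(y')):\ y'\in K,\ \|y'-y\|<\varepsilon\big\}.$$
The function $\delta(\cdot,y)$ is positively homogeneous and $1$-Lipschitz, and $0\le\delta(X,y)\le\|X\|$. The function $\delta$ is jointly upper semicontinuous.

The second relation in (3.1) makes $y\mapsto\operatorname{dist}(X,C(y))$ quasiconcave. Taking convex combinations of sequences that realize $\delta(X,y_1)$ and $\delta(X,y_2)$, we see that $\delta(X,\cdot)$ is quasiconcave too. The first relation gives, for $t\ge0$,
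$$\operatorname{dist}(X+t\tilde y,C(y'))\le\operatorname{dist}(X,C(y'))+t\|y-y'\|,$$
and hence $\delta(X+t\tilde y,y)\le\delta(X,y)$.

For $s>0$ and $X=(x,\tau)\ne0$ with $\tau\ge0$, put
$$\mu_s(X)=s\tau+\tfrac12s^2\|x\|,\qquad \Delta_s(X,y)=\delta(X,y)-\mu_s(X).$$
If $\|y\|\le1/s$, then $\mu_s(X+t\tilde y)\ge\mu_s(X)+st/2$. Therefore

$$\Delta_s(X+t\tilde y,y)\le\Delta_s(X,y)-st/2\qquad(t\ge0,\ \|y\|\le1/s).\tag{3.2}$$

The sets
$$A_s(X)=\{y\in K:\ \|y\|\le1/s,\ \Delta_s(X,y)\ge0\}$$
are compact and convex, and they decrease as $s$ increases. Define
$$h(X)=\sup\big(\{0\}\cup\{s>0:A_s(X)\ne\emptyset\}\big),$$
and put $A(X)=A_{h(X)}(X)$ when $h(X)>0$. Both $h$ and $A$ are unchanged when $X$ is multiplied by a positive number.

**LEMMA 3.2.** *On $S_+$ we have $0\le h\le2$, the zero set of $h$ is $M$, and $h^2$ is Lipschitz. On $\{h>0\}$, the map $A$ has non-empty compact convex values and closed graph.*

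*Proof.* Let $X=(x,\tau)\in S_+$, so that $\tau+\|x\|\ge1$. For $s\ge2$ we have $\mu_s(X)\ge2>\delta(X,y)$. Thus $h\le2$.

Since $\mu_s(X)>0$ and $\mu_s(X)\to0$ as $s\downarrow0$, we have $h(X)=0$ exactly when $\delta(X,\cdot)\equiv0$, that is, when $X\in M$. If $h(X)>0$, then $A(X)=\bigcap_{s<h(X)}A_s(X)$, which is non-empty by compactness.

Let $s=h(X)>0$, $y\in A(X)$ and $0<r<s$. Since $s+r\le4$,
$$\Delta_r(X,y)\ge\mu_s(X)-\mu_r(X)\ge\tfrac14(s^2-r^2).$$
The function $\Delta_r(\cdot,y)$ is $4$-Lipschitz. So $y\in A_r(X')$ whenever $X'\in S_+$ and $r^2\le s^2-16\|X-X'\|$. This gives
$$h(X')^2\ge h(X)^2-16\|X-X'\|,$$
and by symmetry $h^2$ is Lipschitz. The graph of $A$ is closed because $h$ is continuous and $\delta$ is upper semicontinuous. □

The next lemma is the central step.

**LEMMA 3.3.** *Let $Z:[0,b]\to\{\tau>0\}$ be absolutely continuous, with $h(Z(t))>0$ for all $t$ and $\dot Z(t)\in\{\tilde y:y\in A(Z(t))\}$ almost everywhere. Then $h\circ Z$ is non-increasing. If it is constant, equal to $s$, then $b\le2\|Z(0)\|/s$.*

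*Proof.* Call $t\in\,]0,b[$ *regular* if $\dot Z(t)$ exists and equals $(y(t),1)$ with $y(t)\in A(Z(t))$. Let $t$ be regular, $y=y(t)$ and $s=h(Z(t))$. Since $Z(t)=Z(t-\varepsilon)+\varepsilon\tilde y+o(\varepsilon)$, inequality (3.2) gives

$$\Delta_s(Z(t-\varepsilon),y)\ge\Delta_s(Z(t),y)+s\varepsilon/2-o(\varepsilon)>0\tag{3.3}$$

for all small $\varepsilon>0$. Hence $h(Z(t-\varepsilon))\ge h(Z(t))$. By Lemma 3.2, $h$ is locally Lipschitz where it is positive, so $h\circ Z$ is absolutely continuous. Its derivative is non-positive almost everywhere, which proves the first assertion.

Suppose now that $h\circ Z\equiv s$, and consider the convex sets
$$L(u)=\{y\in K:\ \|y\|\le1/s,\ \Delta_s(Z(u),y)>0\}.$$
A point of $L(u)$ with $\|y\|<1/s$ would belong to $A_r(Z(u))$ for some $r>s$, which is impossible. Thus $L(u)$ is a convex subset of a Euclidean sphere, and so it has at most one point. By (3.3), if $t$ is regular, then $y(t)\in L(u)$ for all $u<t$ close to $t$.

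Fix a regular $t$ and put $y=y(t)$. Let $a\in[0,t[$ be the least number such that $y\in L(u)$ for all $u\in\,]a,t[$. If $t'\in\,]a,t[$ is regular, then $y$ and $y(t')$ both lie in $L(u)$ for $u$ slightly less than $t'$. Hence $y(t')=y$. It follows that $Z(t)=Z(a)+(t-a)\tilde y$, and (3.2) yields
$$\Delta_s(Z(a),y)\ge s(t-a)/2>0.$$
By continuity and the minimality of $a$, we must have $a=0$. Therefore $st/2\le\Delta_s(Z(0),y)\le\|Z(0)\|$. Let $t\uparrow b$ through regular values. □

*Proof of Theorem 3.1.*

*Step 1: a differential inclusion on the sphere.* For $X\in S_+$, put
$$\Lambda_+(X)=\{h(X)^2\tilde y:\ y\in A(X)\}\ \text{ if }h(X)>0,\qquad \Lambda_+(X)=\{0\}\ \text{ if }h(X)=0.$$
The elements of $\Lambda_+(X)$ have norm at most $h(X)+h(X)^2\le6$. Together with Lemma 3.2, this shows that $\Lambda_+$ has closed graph. Define
$$\Lambda(X)=\begin{cases}\Lambda_+(X),&\tau>0,\\ \operatorname{co}(\Lambda_+(X)\cup\{e\}),&\tau=0,\\ \{e\},&\tau<0,\end{cases}$$
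and consider on $S\setminus\{-e\}$ the inclusion

$$\dot X\in\Gamma(X):=\{w-\langle w,X\rangle X:\ w\in\Lambda(X)\}.\tag{3.4}$$

The map $\Gamma$ is bounded and upper semicontinuous, with non-empty compact convex values.

While $\tau<0$, a solution moves up a meridian with $\dot\tau=1-\tau^2>0$. Thus every solution enters $S_+$ in finite time and never leaves it. In particular, all solutions extend to $[0,\infty[$.

*Step 2: $h$ decreases to zero.* Let $X(t)=(x(t),\tau(t))$ be a solution in $S_+$. Then
$$\dot\tau\ge\min\{1,h(X)^2\}-6\tau.$$
So on any interval where $h(X)>0$ we have $\tau>0$, except possibly at the left endpoint.

Consider an interval $[t_0,t_1]$ on which $h(X)$ and $\tau$ are both positive, and put $p=x/\tau$. For almost every $t$, (3.4) gives
$$\dot p=\frac{h(X)^2}{\tau}\,(y-p)\quad\text{for some }y\in A(X).$$
Let
$$\rho(t)=\exp\int_{t_0}^t\frac{h(X(u))^2}{\tau(u)}\,du,\qquad Z=\rho\,\tilde p.$$
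Then $Z$ is a positive multiple of $X$, and $\dot Z=\dot\rho\,\tilde y$. With $\rho-1$ as the new time, Lemma 3.3 applies. Hence $h(X(t))$ is non-increasing on $[t_0,t_1]$. By continuity it is non-increasing on $[0,\infty[$.

Moreover, $h(X(t))$ cannot equal a constant $s>0$ on $[0,\infty[$. In that case, for a fixed $t_0>0$, we would have $\rho(t)\ge e^{s^2(t-t_0)}\to\infty$, contrary to the bound in Lemma 3.3.

Now let $s=\lim_{t\to\infty}h(X(t))$. By the Arzelà–Ascoli theorem, a subsequence of the translates $X(k+\cdot)$ converges locally uniformly to a solution along which $h\equiv s$. Thus $s=0$. Since $S_+$ is compact and $h$ is continuous, $M\ne\emptyset$ and $\operatorname{dist}(X(t),M)\to0$.

*Step 3: proof of* (a). The sets $\{X\in S_+:h(X)\le c\}$, $c>0$, are forward invariant and form a neighbourhood base of $M$ in $S_+$. A solution that starts in $\{\tau<0\}$, at geodesic distance $\eta$ from $M$, travels a distance at most $\eta$ before entering $S_+$. Hence $M$ is stable.

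Identify $S\setminus\{-e\}$ with $\mathbb R^n$ by stereographic projection. Theorem 2.3 gives a proper $C^\infty$ function $V\ge0$ with zero set $M$ and

$$dV(X)[v]\le-V(X)\qquad\forall\,v\in\Gamma(X).\tag{3.5}$$

In particular, $V$ has no critical point outside $M$. The compact manifolds $\{V\le c\}$, $c>0$, are therefore all diffeomorphic (Milnor, 1963, Theorem 3.1).

Take $c>\max_{S_+}V$. By (3.5), $V$ has positive derivative along each meridian as it descends from the equator to $-e$, and $V\to\infty$ at $-e$. So each meridian meets $\{V=c\}$ exactly once, and transversally. In stereographic coordinates, $\{V\le c\}$ is then a star-shaped body with a smooth positive radial function. Hence it is diffeomorphic to a ball.

*Step 4: proof of* (b). For $X\in S_+\setminus M$, consider the following two conditions on $y\in K$:

$$X\notin C(y),\qquad dV(X)\big[\tilde y-\langle\tilde y,X\rangle X\big]<0.\tag{3.6}$$

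Any $y_0\in A(X)$ satisfies the second, by (3.5). Since $\delta(X,y_0)>0$, there are points of $K$ arbitrarily near $y_0$ that satisfy the first. Hence some $y$ satisfies both.

For fixed $y$, conditions (3.6) are open in $X$. For fixed $X$, they define a convex set of $y$, by (3.1). A smooth partition of unity therefore gives a $C^\infty$ map $\hat\sigma:S_+\setminus M\to K$ such that $y=\hat\sigma(X)$ satisfies (3.6).

Put $\sigma=\hat\sigma\circ\iota$. At $X=\iota(x)$, the vector $d\iota(x)[y-x]$ is a positive multiple of $\tilde y-\langle\tilde y,X\rangle X$. This proves (b).

*Step 5: proof of* (c). The formula
$$x(t)=e^{-t}x(0)+\int_0^te^{u-t}\sigma(x(u))\,du$$
shows that $x(t)\in K$. By (b), $\varphi(x(t))$ decreases. Suppose that its limit is positive. Then $\iota(x(t))$ stays in a compact subset of $S_+\setminus M$, so $\sigma(x(t))$ is bounded. By the formula, $x(t)$ is bounded too. Thus $x(t)$ stays in a compact subset of $\mathbb R^n\setminus M_0$. It follows that $t^*=\infty$ and that $\frac{d}{dt}\varphi(x(t))$ is bounded above by a negative constant. This contradicts $\varphi\ge0$. □

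We can now state the main result.

**THEOREM 3.4.** *Let $K\subset\mathbb R^n$ be non-empty, closed and convex. Assume* (H0) *and either* (H1) *or* (H2). *Then $E^*$ is non-empty and compact, and there are $C^\infty$ maps $V:S\setminus\{-e\}\to[0,\infty[$ and $\sigma:\mathbb R^n\setminus E_W\to K$ with the following properties, where $\varphi=V\circ\iota$.*

(a) *$V^{-1}(0)=E^*$, $V$ has no critical point outside $E^*$, and each set $\{V\le c\}$, $c>0$, is diffeomorphic to the closed $n$-ball.*

(b) *At every $x\in K\setminus E_W$, the direction $\sigma(x)-x$ is improving and $\langle\nabla\varphi(x),\sigma(x)-x\rangle<0$. Consequently, for $x\in K$,*
$$x\in E_W\iff\varphi(x)=0\iff\langle\nabla\varphi(x),y-x\rangle\ge0\quad\forall\,y\in K.$$

(c) *Every maximal solution $x:[0,t^*[\,\to\mathbb R^n\setminus E_W$ of $\dot x=\sigma(x)-x$ that starts in $K$ stays in $K$, and $\operatorname{dist}(\iota(x(t)),E^*)\to0$ as $t\uparrow t^*$. Thus, as $t\uparrow t^*$, all its finite cluster points solve* (1.1), *and all its limiting directions at infinity belong to $R_1$.*

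*Proof.* Apply Theorem 3.1 to the map (2.3). By Proposition 2.2, $M_0=E_W$ and $M=E^*$. For $x\in K$, the relation $x\notin G(\sigma(x))$ implies $\sigma(x)\in I(x)$. Finally, $\nabla\varphi$ vanishes on $E_W$ because $\varphi\ge0$. □

**REMARK 3.5.** No continuity of $P(\cdot)$ or of $F(\cdot,y)$ is needed beyond $(f_3)$. The non-emptiness of $E^*$ was obtained in Step 2 by following a trajectory. In particular, the existence result for compact $K$ (FF, Lemma 3.2) is recovered without the KKM lemma.

For compact $K$ the construction simplifies and gives a rate. With $G$ as in (2.3), define for $x\in\mathbb R^n$
$$g(x)=\sup_{y\in K}\operatorname{dist}(x,G(y)).$$
This is the supremum of the radii $r$ for which a single $y$ is improving at all points of $K$ within distance $r$ of $x$. Let $\beta(x,\cdot)$ be the upper semicontinuous envelope on $K$ of $y\mapsto\operatorname{dist}(x,G(y))$, and put
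$$B(x)=\{y\in K:\beta(x,y)=g(x)\}.$$

**THEOREM 3.6.** *Assume the standing hypotheses, and let $K$ be compact. Then $g$ is $1$-Lipschitz and vanishes exactly on $E_W$. Moreover:*

(a) *the inclusion $\dot x\in B(x)-x$ has a solution on $[0,\infty[$ from every initial point, and every solution satisfies $g(x(t))\le e^{-t}g(x(0))$;*

(b) *let $x_0\in K$ and $x_{k+1}=x_k+\alpha_k(y_k-x_k)$, where $y_k\in B(x_k)$, $\alpha_k\in\,]0,1]$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Then $\operatorname{dist}(x_k,E_W)\to0$.*

*Proof.* The first assertion follows from Proposition 2.2. As for $\delta$, the function $\beta$ is upper semicontinuous, $1$-Lipschitz in $x$ and quasiconcave in $y$. Also $g=\max_y\beta(\cdot,y)$. Hence $B$ is upper semicontinuous with non-empty compact convex values in $K$, and solutions exist for all $t\ge0$.

Star-shapedness gives $\beta(y+\lambda(x-y),y)\ge\lambda\beta(x,y)$ for $\lambda\ge1$. Suppose that $\dot x(t)=y-x(t)$ with $y\in B(x(t))$. Then $x(t-\varepsilon)=y+(1+\varepsilon)(x(t)-y)+o(\varepsilon)$, and so
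$$g(x(t-\varepsilon))\ge(1+\varepsilon)g(x(t))-o(\varepsilon).$$
Thus $\frac d{dt}g(x(t))\le-g(x(t))$ almost everywhere, which proves (a).

Since $g\ge\operatorname{dist}(\cdot,K)$, the function $g$ is proper. By (a), Theorem 2.3 applies to this inclusion with $M=E_W$. Let $V_0$ be the resulting function. Taylor's formula on $K$ gives a constant $c$ such that
$$V_0(x_{k+1})\le(1-\alpha_k)V_0(x_k)+c\alpha_k^2.$$
Given $\varepsilon>0$, we therefore have $V_0(x_{k+1})-\varepsilon\le(1-\alpha_k)(V_0(x_k)-\varepsilon)$ for large $k$. Since $\sum\alpha_k=\infty$, it follows that $\limsup V_0(x_k)\le\varepsilon$. This proves (b). □

The rate in (a) does not depend on the data or on the dimension. Evaluating $B(x)$ is, however, a global problem, and no complexity bound is claimed. In both theorems the convergence is to a set, and not necessarily to a single point.

## 4. The Solution Set and Its Recession Directions

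A compact subset of $S$ is *cellular* if it is the intersection of a sequence of closed topological $n$-balls, each contained in the interior of the preceding one (Brown, 1960). Such a set is connected, and it is contractible within each of its neighbourhoods.

**THEOREM 4.1.** *Under the standing hypotheses, $E^*$ is cellular in $S$. If $E^*$ is locally contractible, then it is contractible. This is the case when $K$ and the graphs of $F$ and $P$ are semialgebraic.*

*Proof.* For cellularity, use the balls $\{V\le1/k\}$ of Theorem 3.4.

A compact locally contractible subset of Euclidean space is a retract of a neighbourhood (Hatcher, 2002, Theorem A.7). So $E^*$ is then a retract of one of these balls, and is contractible.

For semialgebraic data, $E_W$ and $R_1$ are semialgebraic by the Tarski–Seidenberg theorem. Then $E^*$ is a compact semialgebraic set, hence triangulable (Bochnak et al., 1998) and locally contractible. □

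Two statements that FF prove under their stronger pseudomonotonicity assumption, Theorems 3.14 and 5.4(c), now have short counterparts under (1.2). Put $K_r=\{x\in K:\|x\|\le r\}$.

**COROLLARY 4.2.** *Under the standing hypotheses, the following are equivalent:*

(a) *$E_W$ is non-empty and compact;*

(b) *$E_W$ has a non-empty bounded connected component;*

(c) *$R_1=\{0\}$;*

(d) *there is $r>0$ with $K_r\neq\emptyset$ such that $D(x)\cap K_r\ne\emptyset$ for all $x\in K\setminus K_r$.*

*When they hold, the sets $\{\varphi\le c\}\subset\mathbb R^n$ are smooth closed balls for small $c>0$, and their intersection is $E_W$.*

*Proof.* If (c) holds, then $E^*=\iota(E_W)$, so Theorem 3.4 gives (a) and the last assertion. Clearly (a) implies (b).

Suppose that $E_W\ne\emptyset$ and $R_1\ne\{0\}$. Then $\iota(E_W)$ is a proper open subset of the compact connected set $E^*$. By the boundary bumping theorem, the closure of each of its components meets $E^*\setminus\iota(E_W)$, which lies in the equator. Thus every component of $E_W$ is unbounded. So (b) implies (c).

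If (d) fails, then for large $k$ there are $x_k\in K\setminus K_k$ with $D(x_k)\cap K_k=\emptyset$. For each $y\in K$ we then have $x_k\notin U(y)$ eventually. By Lemma 2.1(b) and (2.1), every cluster point of $x_k/\|x_k\|$ lies in $R_1$. Thus (c) implies (d).

Finally, (d) gives $E_W\subset K_r$. The problem restricted to $K_{r+1}$ has a solution, which lies in $K_r$ by (d). It solves (1.1) by Lemma 2.1(a). Since $E_W$ is closed, (a) follows. □

**COROLLARY 4.3.** *Under the standing hypotheses, if $E_W=\emptyset$, then $\{(v,0):v\in R_1,\ \|v\|=1\}$ is a non-empty cellular subset of $S$. Moreover, $R_1\subset-R_1$ implies $E_W\ne\emptyset$.*

*Proof.* The first assertion follows from Theorem 4.1.

Suppose that $E_W=\emptyset$ and $R_1\subset-R_1$. Then $E^*=-E^*$. Starting from the largest, choose sublevel balls $N_0\subset\dots\subset N_{n+1}$ of $V$ with $-N_k\subset N_{k+1}$. There is an odd map $S^0\to N_1$. An odd map $S^{k-1}\to N_k$ extends over one hemisphere of $S^k$ within the ball $N_k$, and then to an odd map $S^k\to N_k\cup(-N_k)$. By induction we obtain a continuous odd map $S^{n+1}\to S$. This contradicts the Borsuk–Ulam theorem. □

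## 5. Vector Variational Inequalities and Minimization Problems

In this section $P=\mathbb R^m_+$. Let $H:K\to\mathbb R^m$ have lower semicontinuous, semi-strictly quasiconvex components. Then $F(x,y)=H(y)-H(x)$ satisfies (H2). All the preceding results therefore apply to weakly efficient points, with no continuity assumption on $H$.

For a vector variational inequality, $F(x,y)=T(x)(y-x)$, where $T(x)$ is an $m\times n$ matrix with rows $T_i(x)$. Hypothesis (H1) reduces to $(f_1)$ and $(f_3)$, and $(f_3)$ holds if $T$ is continuous.

Suppose that $(f_1)$ holds, that $K$ is compact, and that the functions $x\mapsto\langle T_i(x),x-y\rangle$ are $\ell$-Lipschitz on $K$ for all $i$ and all $y\in K$. If $\min_i\langle T_i(x),x-y\rangle=\eta>0$, then $y$ is improving at all points of $K$ at distance less than $\eta/\ell$ from $x$. Along the solutions in Theorem 3.6(a) that start in $K$, the usual gap function therefore satisfies
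$$\max_{y\in K}\ \min_i\ \langle T_i(x(t)),x(t)-y\rangle\le\ell\,e^{-t}\operatorname{diam}K.$$

FF remark that their existence theorem for moving cones is out of reach of the scalarization device of Oettli (1997). There is an obstruction even for a fixed cone, once the scalar problem is required to be pseudomonotone.

Call $f:K\times K\to\mathbb R$ a *pseudomonotone scalarization* of $F$ if $f$ satisfies (H1) with the cone $\mathbb R_+$, and every direction that is improving for $F$ is improving for $f$. The second requirement holds automatically for $f=\max_iF_i$. It also holds for $f(x,y)=\langle\xi(x),F(x,y)\rangle$, with arbitrary weights $\xi(x)\in\mathbb R^m_+\setminus\{0\}$.

**THEOREM 5.1.** *Let $K$ be the closed unit ball of $\mathbb R^3$. There is a $C^\infty$ map $T:\mathbb R^3\to\mathbb R^{3\times3}$ such that $F(x,y)=T(x)(y-x)$ satisfies* (H1) *on $K$ with $P=\mathbb R^3_+$, and has no pseudomonotone scalarization.*

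*Proof.* Let $f$ be any scalar function satisfying (H1). For $x\in\operatorname{int}K$, put
$$Q(x)=\{v:\ f(x,x-tv)<0\text{ for all small }t>0\}.$$
This is a convex cone that does not contain $0$. By (2.2),

$$v\in Q(x),\quad x+v\in\operatorname{int}K\quad\Longrightarrow\quad v\in Q(x+v).\tag{5.1}$$

If $z$ solves the scalar problem, then $f(x,z)\le0$. Convexity of $f(x,\cdot)$ gives

$$Q(x)+\mathbb R_+(x-z)\subset Q(x).\tag{5.2}$$

*Step 1: excluding a point.* Consider four pairs $(y_j^\pm,v_j^\pm)\in\operatorname{int}K\times\mathbb R^3$, $j=1,2$. Say that they *exclude* $z\in K$ if there are $p_1,p_2\in\operatorname{int}K$ such that, with $w=(z+p_1+p_2)/3$, the following hold for $j=1,2$:

(i) $p_j-y_j^\pm$ is a combination of $v_j^\pm$ and $y_j^\pm-z$ with positive coefficients;

(ii) the vectors $p_j-y_j^+$, $p_j-y_j^-$, $p_j-z$ are linearly independent, and $w-p_j$ is a combination of them with positive coefficients.

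Suppose that this holds and that $v_j^\pm\in Q(y_j^\pm)$. Then $z$ does not solve the scalar problem. If it did, (i), (5.2) and (5.1) would give $p_j-y_j^\pm\in Q(p_j)$. Next, (ii) and (5.2) would give $w-p_j\in Q(p_j)$, and so $w-p_j\in Q(w)$ by (5.1). Finally, (5.2) would give
$$0=(w-p_1)+(w-p_2)+(w-z)\in Q(w),$$
which is impossible.

*Step 2: every $z\in K$ can be excluded, and robustly.* Choose $p_1,p_2\in\operatorname{int}K$ not collinear with $z$, and a unit normal $u$ to the plane through the three points. For small $\varepsilon>0$, put
$$y_j^\pm=p_j-\varepsilon\big[(w-p_j)-(p_j-z)\pm u\big],\qquad v_j^\pm=(p_j-y_j^\pm)-(y_j^\pm-z).$$
Then (i) holds. The three vectors in (ii) span the same space as $w-p_j$, $p_j-z$, $u$, so they are independent. Also
$$w-p_j=\tfrac1{2\varepsilon}\big[(p_j-y_j^+)+(p_j-y_j^-)\big]+(p_j-z),$$
which completes (ii).

Exclusion persists under small changes of $z$ and of the four pairs. Indeed, by (i) and (ii), the sets $z+\operatorname{span}\{v_j^\pm,y_j^\pm-z\}$ are two distinct planes, and they meet in a line through $p_j$. This line depends continuously on the data. Take as the new $p_j$ the projection of the old one onto the new line. The coefficients in (i) and (ii) then vary continuously, and so remain positive.

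*Step 3: construction of $T$.* By compactness, finitely many quadruples exclude all points of $K$, and they still do so after a small perturbation. List all their pairs as $(y_k,v_k)$, $k=1,\dots,N$. Since we are in $\mathbb R^3$, we may perturb them so that the lines $y_k+\mathbb Rv_k$ are pairwise disjoint.

Choose invertible matrices $J_k$ such that the open convex cones $C_k=J_k^{-1}(\operatorname{int}\mathbb R^3_+)$ contain $v_k$. Take the cones so narrow that the sets $O_k=y_k-v_k+C_k$ have pairwise disjoint intersections with $K$. Let $\psi_k\ge0$ be a $C^\infty$ function that is positive exactly on $O_k$, and put
$$T=\sum_k\psi_kJ_k.$$
If $x'\in U(x)$, then $x\in O_k$ and $x'-x\in C_k$ for some $k$. Hence $x'\in O_k$ and $x\in D(x')$. Thus $(f_1)$ holds, and with it (H1).

Since $y_k\in O_k$, a pseudomonotone scalarization would satisfy $v_k\in Q(y_k)$ for all $k$. By Step 1 it would have no solution in $K$. This is impossible, because $K$ is compact. □

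The last example shows that local contractibility cannot be omitted from Theorem 4.1.

**EXAMPLE 5.2.** Let $K=[0,1]\times\mathbb R$, and let $\Sigma$ be the closure of $\{(t,\sin(1/t)):0<t\le1\}$. The set $K\setminus\Sigma$ consists of two relatively open parts, $K^+$ above $\Sigma$ and $K^-$ below it.

For $x\in K^\pm$, consider the numbers $a\in\,]-1,1[$ for which the ray $x+\mathbb R_+(a,\pm1)$ misses $\Sigma$. They form an open set containing $0$. This set is an interval, because such a ray still misses $\Sigma$ when it is turned towards the vertical. The corresponding vectors $(a,\pm1)$ therefore generate an open convex cone $C_x$.

Choose a $2\times2$ matrix $T(x)$ with $T(x)^{-1}(\operatorname{int}\mathbb R^2_+)=C_x$. On $\Sigma$, put $T(x)=0$ and $C_x=\emptyset$.

If $z\in K$ and $z-x\in C_x$, then $z-x\in C_z$. This is $(f_1)$. For each $v$, the set $\{x\in K:v\in C_x\}$ is open in $K$, which gives $(f_3)$. At every point off $\Sigma$, a vertical direction is improving. Hence (H1) holds and $E_W=\Sigma$. This solution set is compact and cellular, but it is not path connected.

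## References

Ansari, Q.H., Konnov, I.V. and Yao, J.C. (2002), Characterizations of solutions for vector equilibrium problems, *J. Optim. Theory Appl.* 113: 435–447.

Aubin, J.-P. and Cellina, A. (1984), *Differential Inclusions*, Springer, Berlin.

Bochnak, J., Coste, M. and Roy, M.-F. (1998), *Real Algebraic Geometry*, Springer, Berlin.

Brown, M. (1960), A proof of the generalized Schoenflies theorem, *Bull. Amer. Math. Soc.* 66: 74–76.

Clarke, F.H., Ledyaev, Yu.S. and Stern, R.J. (1998), Asymptotic stability and smooth Lyapunov functions, *J. Differential Equations* 149: 69–114.

Crouzeix, J.-P. (1997), Pseudomonotone variational inequality problems: existence of solutions, *Math. Programming* 78: 305–314.

Fan, K. (1961), A generalization of Tychonoff's fixed point theorem, *Math. Ann.* 142: 305–310.

Flores-Bazán, F. (2000), Existence theorems for generalized noncoercive equilibrium problems: the quasiconvex case, *SIAM J. Optim.* 11: 675–690.

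Flores-Bazán, F. and Flores-Bazán, F. (2003), Vector equilibrium problems under asymptotic analysis, *J. Global Optim.* 26: 141–166.

Hatcher, A. (2002), *Algebraic Topology*, Cambridge University Press, Cambridge.

Hieu, V.T. (2018), Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities, arXiv:1804.01078.

Hieu, V.T. (2026), A connectedness result for convex polynomial multi-objective optimization without boundedness, arXiv:2610.01029.

Hoa, T.N., Huy, N.Q., Phuong, T.D. and Yen, N.D. (2007), Unbounded components in the solution sets of strictly quasiconcave vector maximization problems, *J. Global Optim.* 37: 1–10.

Hofbauer, J. and Sorin, S. (2006), Best response dynamics for continuous zero-sum games, *Discrete Contin. Dyn. Syst. Ser. B* 6: 215–224.

Huang, X.X., Fang, Y.P. and Yang, X.Q. (2014), Characterizing the nonemptiness and compactness of the solution set of a vector variational inequality by scalarization, *J. Optim. Theory Appl.* 162: 548–558.

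Konnov, I.V. (2005), A scalarization approach for vector variational inequalities with applications, *J. Global Optim.* 32: 517–527.

Lee, G.M., Kim, D.S., Lee, B.S. and Yen, N.D. (1998), Vector variational inequality as a tool for studying vector optimization problems, *Nonlinear Anal.* 34: 745–765.

Luc, D.T. (1989), *Theory of Vector Optimization*, Springer, Berlin.

Milnor, J. (1963), *Morse Theory*, Princeton University Press, Princeton.

Oettli, W. (1997), A remark on vector-valued equilibria and generalized monotonicity, *Acta Math. Vietnam.* 22: 213–221.

Rockafellar, R.T. and Wets, R.J.-B. (1998), *Variational Analysis*, Springer, Berlin.

Smale, S. (1973), Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In: M.M. Peixoto (ed.), *Dynamical Systems*, Academic Press, New York, pp. 531–544.

Teel, A.R. and Praly, L. (2000), A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions, *ESAIM Control Optim. Calc. Var.* 5: 313–367.

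Warburton, A.R. (1983), Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives, *J. Optim. Theory Appl.* 40: 537–557.

Wilson, F.W. (1967), The structure of the level surfaces of a Lyapunov function, *J. Differential Equations* 3: 323–329.

Yen, N.D. and Yao, J.-C. (2011), Monotone affine vector variational inequalities, *Optimization* 60: 53–68.

Zhong, R., Wang, Y. and Fan, J. (2013), Connectedness of solution sets for weak vector variational inequalities on unbounded closed convex sets, *Abstr. Appl. Anal.*, Article ID 431717.
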